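\documentclass[journal,onecolumn,11pt]{IEEEtran}
\usepackage{amsmath,amsthm,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\def\R{\mathbb{R}}
\def\E{\mathbb{E}}
\def\Pr{\mathbb{P}}
\def\Nor{\mathcal{N}}
\def\Bx{\mathcal{B}}
\def\Sym{\mathfrak{S}}
\def\eps{\epsilon}
\def\TV{d_{TV}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\diag}{diag}

\begin{document}
\title{The Resolution at Which Oversmoothed Graph Convolutional Networks Distinguish Block Models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A deep, untrained graph convolutional network (GCN) essentially returns the normalized degree sequence of its input. Magner, Baranwal and Hero showed that this output, observed through uniform noise of order $1/n$, separates graphons with different degree profiles, and they singled out pairs with equal profiles as hard. We ask how small the noise must be before a hard pair becomes distinguishable, if it ever does. We answer this for a stochastic block model against any other graphon, both bounded away from $0$ and $1$. There is an explicit exponent $\alpha\in\{0,1/2,1,3/2\}$ such that the optimal advantage over guessing tends to zero if and only if the noise is $\gg n^{-\alpha}$. All four exponents occur. In particular, the degree sequence of one large graph distinguishes a block model from any other such graphon with an advantage bounded away from zero. For pairs of block models, we also find the limiting probability of error between consecutive thresholds.
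\end{abstract}

\section{Introduction}

Many classifiers of graphs begin by mapping each graph to a vector. A graph convolutional network (GCN)~\cite{kipf} does so by alternately averaging node features over neighborhoods and transforming them. Repeated averaging is governed by the stationary distribution of the random walk, which depends only on the degrees. The resulting loss of information is called oversmoothing~\cite{li,oono}.

Magner, Baranwal and Hero~\cite{short,long} studied this loss through a testing problem. A graph on $n$ vertices is drawn from one of two graphons, a deep GCN embeds it, and each coordinate is perturbed by uniform noise on $[-\eps,\eps]$. For $\eps$ of order $1/n$, they showed that an untrained network separates graphons whose degree profiles differ. They called the remaining pairs \emph{exceptional}.

Has the network destroyed the difference within an exceptional pair, or has it only moved that difference to less significant digits? If the latter, to which digits? We show that the difference always survives when one of the graphons is a block model, and that it first appears at one of exactly four resolutions.

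\subsection{Prior Work}
The closest work is~\cite{short,long}, from which we take the model. Its positive result requires different degree profiles and $\eps=O(1/n)$. Its error lower bounds concern auxiliary sequences of models that converge to the two graphons. We treat samples from the graphons themselves.

In the graphon limit, message passing networks see only tree densities~\cite{boker}, which agree for all regular graphons of a given density. Dan~\cite{dan} showed that finitely many tree statistics have no asymptotic power against a planted partition of strength $\Theta(n^{-1/2})$. Our tests concern fixed graphons and use fluctuations that disappear in the graphon limit.

Degrees are known to recover a block model whose blocks have distinct expected degrees, given also the edges between the recovered blocks~\cite{channarond}. They have also been used for goodness-of-fit tests~\cite{ouadah}. Central limit theorems for the empirical degree distribution hold when the limiting distribution has a density~\cite{delmas,lunde}. Lunde and Lahiri~\cite{lunde} show that uniform limits fail at atoms, which is where our tests look. S\'os asked whether the exact laws of the edge counts, for all $n$, determine a graphon; see~\cite{cooley} for results on two-block graphons. We observe more than the edge count, but require a separation that persists as $n\to\infty$. Finally, the comparison of degree sequences with independent variables goes back to McKay and Wormald~\cite{mckay}, who used asymptotic enumeration.

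\subsection{Our Contributions}
Theorem~\ref{thm:product} shows that noise $\eps\gg n^{-3/2}$ makes the coordinates of the embedding asymptotically independent, given the blocks of the vertices. From it we obtain the limiting probability of error in Theorem~\ref{thm:error}. Our main result, Theorem~\ref{thm:main}, determines the critical resolution for a block model against any other graphon, with no logarithmic slack. Theorem~\ref{thm:family} applies it to the exceptional family of~\cite{short}. Almost all pairs in that family can be distinguished with vanishing error whenever $\eps\ll n^{-1/2}$.

\subsubsection{Relations between the four thresholds}
The histogram of the embedding has structure at two scales. At scale $h=n^{-1}$ it has one spike for each expected degree. At scale $h=n^{-3/2}$ each spike splits into Gaussian bumps, one for each block, whose positions depend on the random block sizes. Uniform noise has sharp edges, so when $\eps\ge h$ about $nh/\eps$ coordinates remain informative at scale $h$.

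A bounded number of informative coordinates suffices to notice a difference in shape. This gives the thresholds $1$ and $n^{-1/2}$. Order $n$ of them are needed to see how the \emph{masses} of the spikes or bumps fluctuate along with the positions. This gives $n^{-1}$ and $n^{-3/2}$. Roughly, the positions reveal the square of the edge probability matrix, and their correlation with the masses reveals the matrix itself.

\section{Notation and Model}
We write $a_n\ll b_n$ for $a_n/b_n\to0$. Constants $c,C>0$ may depend on the graphons and change from line to line. The symbols $\zeta,\zeta_j$ denote independent standard Gaussians, and $\xi,\xi_i$ independent uniform variables on $[-1,1]$.

\subsection{Graph Convolutional Networks}
Let $G$ have adjacency matrix $A$, degrees $X_i$, total degree $S=\sum_iX_i$, and random walk matrix $\hat A$ (the walk stays put at an isolated vertex). We study the network of~\cite[Theorem~3]{short}. It has embedding dimension $n$, identity initial and weight matrices, and ReLU activations. With $K$ layers, its embedding vector is
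\[
\hat H=\tfrac1n\mathbf 1^T\hat A^K .
\]
We also allow $K=\infty$, meaning $\hat H=\pi$, where $\pi_i=X_i/S$ (and $\pi$ is uniform if $S=0$).

\subsection{Graphons}
All graphons $W:[0,1]^2\to[0,1]$ satisfy $\ell\le W\le1-\ell$ for some $\ell>0$. To sample $G\sim W$, draw independent uniform $x_1,\dots,x_n$, and join each pair $i,j$ independently with probability $W(x_i,x_j)$. We write $d_{cut}$ for the cut distance~\cite{lovasz}. Define
\begin{gather*}
D=\iint W,\qquad \rho(x)=\frac1D\int W(x,y)\,dy,\qquad
v(x)=\frac1{D^2}\int W(x,y)(1-W(x,y))\,dy,\\
L(x,y)=\frac{W(x,y)}D-2\rho(x)\rho(y),\qquad
\Gamma(x,\tilde x)=\Cov\big(L(x,y),L(\tilde x,y)\big),
\end{gather*}
where $y$ is uniform in the covariance. Let $g$ be a centered Gaussian element of $L^2[0,1]$ with covariance $\Gamma$. The \emph{fine profile} of $W$ is the random probability measure on $\R^2$ given by
\begin{equation}\label{eq:profile}
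\Lambda=\int_0^1\delta_{\rho(x)}\otimes\Nor(g(x),v(x))\,dx .
\end{equation}

A \emph{block model} is a graphon that is almost everywhere a step function. It has block weights $w_1,\dots,w_k>0$ and a symmetric matrix $P$ of edge probabilities. We merge blocks so that the rows of $P$ are distinct. Then $\rho,v,g$ are vectors and $L,\Gamma$ are matrices, and we take
\[
g=LZ,\qquad Z\sim\Nor(0,\diag(w)-ww^T).
\]
If $N$ is the vector of block sizes in $G$, then $Z$ is the limit in law of $Z_n=(N-nw)/\sqrt n$. A \emph{degree class} is a maximal set of blocks with the same value of $\rho$. We write $\bar Z$ for the vector of sums of $Z$ over degree classes, indexed by the values of $\rho$.

\subsection{Main Hypothesis Testing Problem}
Fix graphons $W,W'$. Primes mark quantities that belong to $W'$. A fair coin selects one of the two, $G$ is sampled from it, and we observe
\[
H_i=\hat H_i+\eps\,\xi_i,\qquad 1\le i\le n,
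\]
where $\eps=\eps(n)\ge0$ is known. Throughout, $10\ell^{-2}\log n\le K\le\infty$. Let $\Delta_n$ be the total variation distance between the two laws of $H$. The smallest probability of error of any test is $(1-\Delta_n)/2$.

\section{Main Results}

\begin{theorem}[Convergence to a product law]\label{thm:product}
Let $W$ be a block model, let $\eps\gg n^{-3/2}$, and fix $C_1>0$. Condition on the blocks $a(1),\dots,a(n)$ of the vertices. Suppose that $|Z_n|\le C_1$ and that $\gamma\in\R^k$ satisfies $|\gamma-LZ_n|\le C_1/\sqrt n$. Let $Q_a$ be the law of
\[
\rho_a/n+n^{-3/2}(\gamma_a+\sqrt{v_a}\,\zeta)+\eps\,\xi .
\]
Then the conditional law of $H$ is within $o(1)$ of $\bigotimes_iQ_{a(i)}$ in total variation, uniformly over such assignments and such $\gamma$.
\end{theorem}

\begin{definition}[Resolution exponent]
For a block model $W$ and a graphon $W'$, consider three successively stronger conditions.
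\begin{itemize}
\item[(A0)] For uniform $x$, the variables $\rho(x)$ and $\rho'(x)$ have the same law.
\item[(A1)] $W'$ is a block model whose blocks can be numbered so that $(w,\rho,v,\Gamma)=(w',\rho',v',\Gamma')$.
\item[(A2)] Some numbering as in (A1) also satisfies $\sum_{b\in J}w_bP_{ab}/D=\sum_{b\in J}w_bP'_{ab}/D'$ for every block $a$ and every degree class $J$.
\end{itemize}
The exponent $\alpha(W,W')\in\{0,\frac12,1,\frac32\}$ is half the number of these conditions that hold.
\end{definition}

In the language of~\cite{short}, (A0) says that the pair is $\delta$-exceptional for every $\delta>0$. For two block models, put $\Delta^{(1)}=\Delta^{(2)}=\Delta^{(3)}=1$ if (A0) fails. Otherwise put
\[
\Delta^{(1)}=0,\qquad \Delta^{(2)}=\TV\big(\mathrm{law}(\Lambda),\mathrm{law}(\Lambda')\big),\qquad
\Delta^{(3)}=\TV\big(\mathrm{law}(\Lambda,\bar Z),\mathrm{law}(\Lambda',\bar Z')\big).
\]

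\begin{theorem}[Limiting probability of error]\label{thm:error}
Let $W,W'$ be block models and let $j\in\{1,2,3\}$.
\begin{itemize}
\item If $\eps\gg n^{-j/2}$, then $\limsup\Delta_n\le\Delta^{(j)}$.
\item If $\eps\ll n^{-(j-1)/2}$, then $\liminf\Delta_n\ge\Delta^{(j)}$.
\end{itemize}
When both conditions hold, the optimal probability of error therefore tends to $(1-\Delta^{(j)})/2$. The case $j=1$ holds for arbitrary graphons.
\end{theorem}

\begin{theorem}[Critical resolution]\label{thm:main}
Let $W$ be a block model, let $W'$ be any graphon with $d_{cut}(W,W')>0$, and let $\alpha=\alpha(W,W')$.
\begin{itemize}
\item If $\eps\gg n^{-\alpha}$, then $\Delta_n\to0$.
\item If $\eps=O(n^{-\alpha})$, then $\liminf\Delta_n>0$.
\end{itemize}
\end{theorem}

Take $K=\infty$ and $\eps=0$, so that $H$ is a function of the degrees. Hoeffding's inequality, applied to repetitions of an optimal test, gives the second claim below.

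\begin{corollary}[Degrees identify block models]
For $W,W'$ as in Theorem~\ref{thm:main}, there is $c>0$ such that for all large $n$ the laws of the two degree sequences are at total variation distance at least $c$. The degree sequences of $m$ independent graphs distinguish $W$ from $W'$ with probability of error at most $e^{-cm}$.
\end{corollary}

The exceptional family $\mathcal P$ of~\cite{short} consists of the two-block models with given weights $w$ and a given degree vector $Pw$. We represent them on a common partition of $[0,1]$.

\begin{theorem}[The two-block family]\label{thm:family}
Let $W,W'\in\mathcal P$ with $d_{cut}(W,W')>0$. If $W+W'$ is constant, then $\alpha=3/2$. Otherwise $\alpha=1/2$, and $\Delta_n\to1$ whenever $\eps\ll n^{-1/2}$.
\end{theorem}

\begin{remark}
The exponent $1$ occurs with three equal blocks. Let $u=(-1,0,1)$, $f=(1,-2,1)$, and
\[
P^\pm_{ab}=\tfrac12+\tfrac1{10}(u_a+u_b)\pm\tfrac1{20}f_af_b .
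\]
Since $f$ is orthogonal to $\mathbf 1$ and $u$, the two models have the same $D$, $\rho$, $P^2$ and $L^2$. As $\Gamma=L\diag(w)L-\rho\rho^T$, condition (A1) holds. The three degrees are distinct, so (A2) would force $P^+=P^-$.
\end{remark}

\begin{remark}
The Shrikhande graph and the $4\times4$ rook's graph are nonisomorphic $6$-regular graphs whose adjacency matrices have the same square. Give each $16$ equal blocks, with probability $3/4$ on its edges and $1/4$ elsewhere. The resulting models are regular and cospectral, and they satisfy (A2). Their degree sequences nevertheless distinguish them, at resolution $n^{-3/2}$.
\end{remark}

\section{Proofs}

\subsection{Preliminary Lemmas}
For deterministic $u,u'\in\R^n$, comparing one coordinate at a time gives
\begin{equation}\label{eq:shift}
\TV\big((u_i+\eps\xi_i)_i,(u_i'+\eps\xi_i)_i\big)\le\|u-u'\|_1/(2\eps).
\end{equation}
Given any latent positions, with probability $1-O(e^{-cn})$ every entry of $A^2$ is at least $\ell^2n/2$. On this event every entry of $\hat A^2$ is at least $\ell^2/(2n)$, so two steps of the walk contract total variation by the factor $1-\ell^2/2$. For large $n$ we then have
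\begin{equation}\label{eq:mix}
\|\hat H-\pi\|_1\le2(1-\ell^2/2)^{\lfloor K/2\rfloor}\le n^{-2},\qquad S\ge cn^2 .
\end{equation}

\begin{lemma}[Fluctuations of the coordinates]\label{lem:clt}
For any graphon, put $U_i=\sqrt n\,(n\hat H_i-\rho(x_i))$. Then $\E U_i^2=O(1)$. For fixed $m$, the vector $(\rho(x_i),U_i)_{i\le m}$ converges in law to $(\rho(x_i),g(x_i)+\sqrt{v(x_i)}\,\zeta_i)_{i\le m}$, where $g$, the $x_i$ and the $\zeta_i$ are independent.
\end{lemma}
\begin{proof}
Both $X_i/n-D\rho(x_i)$ and $S/n^2-D$ have second moment $O(1/n)$. With (\ref{eq:mix}), this gives the first claim. The Hoeffding decomposition gives $S/(n^2D)=1+\frac2n\sum_j(\rho(x_j)-1)+O_P(1/n)$. Hence, for $i\le m$,
\[
U_i=n^{-1/2}\sum_{j>m}\Big(\frac{A_{ij}}D-2\rho(x_i)\rho(x_j)+\rho(x_i)\Big)+o_P(1).
\]
Given $x_1,\dots,x_m$, the summands form i.i.d.\ bounded centered vectors with covariance $\Gamma(x_i,x_l)+1_{i=l}\,v(x_i)$. The central limit theorem applies.
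\end{proof}

The next lemma uses the classical inversion formula for uniform noise; see~\cite{groeneboom}.

\begin{lemma}[Removing the noise]\label{lem:deconv}
Let $f(t)=\phi((t-t_0)/h)$, where $\phi\in C_c^\infty(\R)$ and $h>0$. There is a function $f^\sharp$ such that, for all $t$,
\[
\E f^\sharp(t+\eps\xi)=f(t),\qquad \E f^\sharp(t+\eps\xi)^2\le C_\phi(1+\eps/h).
\]
\end{lemma}
\begin{proof}
If $\eps=0$, take $f^\sharp=f$. Otherwise let $\dot f$ be the derivative of $f$, and take $f^\sharp(y)=2\eps\sum_{j\ge0}\dot f(y-(2j+1)\eps)$. The mean telescopes to $f(t)$. At each $y$, at most $1+C_\phi h/\eps$ terms are nonzero. By Cauchy--Schwarz, the second moment is at most $2\eps(1+C_\phi h/\eps)\int\dot f^2\le C_\phi(1+\eps/h)$.
\end{proof}

Suppose now that $\rho$ takes finitely many values $r$. A \emph{test function} is a family $\phi=(\phi_r)_r$ in $C_c^\infty(\R)$. We write $\Lambda(\phi)$ for the integral of $(r,t)\mapsto\phi_r(t)$ against $\Lambda$, and estimate it by
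\[
\hat\Lambda(\phi)=\frac1n\sum_i(\phi^{[n]})^\sharp(H_i),\qquad\text{where }\ \phi^{[n]}(t)=\sum_r\phi_r\big(\sqrt n(nt-r)\big).
\]
Here $\sharp$ is applied term by term, with $h=n^{-3/2}$. We fix a countable family $\phi^1,\phi^2,\dots$ of test functions that determines measures on these lines.

For a block model, condition on the blocks of the vertices. Write $\mu_i$ and $\bar S$ for the conditional means of $X_i$ and $S$. For $i$ in block $a$, put
\[
g_{n,a}=\sqrt n\,(n\mu_i/\bar S-\rho_a),\qquad v_{n,a}=n^3\Var(X_i\mid\text{blocks})/\bar S^2 .
\]
The derivative of $u\mapsto Pu/(u^TPu)$ at $w$ is $L$. So, for $|Z_n|\le\log n$,
\begin{equation}\label{eq:gn}
g_n=LZ_n+O\big((1+|Z_n|^2)/\sqrt n\big),\qquad v_n=v+O\big((1+|Z_n|)/\sqrt n\big).
\end{equation}
In particular, $(g_n,Z_n)$ converges in law to $(g,Z)$.

\begin{lemma}[Estimating the fine profile]\label{lem:est}
Fix a block model and a test function $\phi$. For all large $n$, on the event $|Z_n|\le\log n$,
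\[
\E\Big[\Big(\hat\Lambda(\phi)-\sum_a\frac{N_a}n\int\phi_{\rho_a}\,d\Nor(g_{n,a},v_{n,a})\Big)^2\,\Big|\,\text{blocks}\Big]\le C_\phi\frac{1+\eps n^{3/2}}n .
\]
The constant $C_\phi$ does not change when the functions $\phi_r$ are translated.
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:deconv}, we may replace $\hat\Lambda(\phi)$ by $\frac1n\sum_i\phi^{[n]}(\hat H_i)$. On the event (\ref{eq:mix}),
\[
n^{3/2}|\hat H_i-X_i/\bar S|\le n^{-1/2}+Cn^{-3/2}|S-\bar S|,
\]
which has second moment $O(1/n)$. So we may pass to $\frac1n\sum_i\phi^{[n]}(X_i/\bar S)$. Changing one edge changes this average by $O(n^{-3/2})$, so its variance is $O(1/n)$ by the Efron--Stein inequality. Lindeberg replacement of the summands of $X_i$ by Gaussians changes the mean of each term by $O(n^{-1/2})$. These estimates involve only the supremum norms of $\phi_r$ and of its first three derivatives. Finally, the terms with $r\ne\rho_{a(i)}$ are exponentially small for large $n$.
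\end{proof}

For a block model, write $\Lambda_\gamma=\sum_aw_a\delta_{\rho_a}\otimes\Nor(\gamma_a,v_a)$, so that $\Lambda=\Lambda_g$. Let $\Sym$ be the group of permutations of the blocks that preserve $(w,\rho,v)$. It acts on vectors by permuting coordinates.

\begin{lemma}[What the fine profile determines]\label{lem:ident}
Let $W$ be a block model.
\begin{itemize}
\item[(i)] Almost surely, the entries of $g$ are distinct within each degree class. In that case $\Lambda$ determines the set $\{(w_a,\rho_a,v_a,g_a)\}_a$, and $\Lambda_\gamma=\Lambda_g$ only if $\gamma\in\Sym g$.
\item[(ii)] For any graphon $W'$, the profiles $\Lambda$ and $\Lambda'$ have the same law if and only if (A1) holds.
\end{itemize}
\end{lemma}
\begin{proof}
(i) Let $a\ne b$ and $\rho_a=\rho_b$. The difference of rows $a$ and $b$ of $P$ is nonzero and orthogonal to $w$, hence nonconstant. So $g_a-g_b$ has positive variance. The rest follows because finite mixtures of univariate Gaussians are identifiable~\cite{teicher}.

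(ii) Condition (A1) clearly suffices. Conversely, suppose that the laws agree. We first show that $W'$ is a block model. Let $(e_j)$ be an orthonormal basis of the mean-zero functions in $L^2[0,1]$, and put $\psi_j(x)=\int L'(x,y)e_j(y)\,dy$. We may take $g'=\sum_j\zeta_j\psi_j$.

Let $\psi$ be a finite linear combination of the $\psi_j$. The law of $g'+R\psi$ is absolutely continuous with respect to that of $g'$, since only finitely many $\zeta_j$ are shifted. Thus almost surely, for every integer $R$, the measure (\ref{eq:profile}) built from $(\rho',g'+R\psi,v')$ equals $\Lambda_\gamma$ for some $\gamma\in\R^k$. Divide its second coordinate by $R$ and let $R\to\infty$. The limit is the law of $(\rho'(x),\psi(x))$, which therefore has at most $k$ support points.

A generic $\psi$ separates any $k+1$ support points of $(\rho',\psi_1,\dots,\psi_m)$ that $\rho'$ does not already separate. Hence $(\rho',\psi_1,\psi_2,\dots)$ takes at most $k$ values outside a null set. Since $\int L'(x,y)\,dy=-\rho'(x)$, this sequence determines $L'(x,\cdot)$, and then $W'(x,\cdot)$. By symmetry, $W'$ is a block model.

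By (i), we can number its blocks so that $(w,\rho,v)$ agree. The $\Sym$-orbits of $g$ and $g'$ then have the same law, so $\sum_{\sigma\in\Sym}\mathrm{law}(\sigma g)=\sum_{\sigma\in\Sym}\mathrm{law}(\sigma g')$. Distinct centered Gaussian laws are linearly independent, as one sees by restricting their characteristic functions to a generic line. So $g$ has the law of some $\sigma g'$, which is (A1).
\end{proof}

We will also use the identities
\begin{equation}\label{eq:cross}
\Cov(g_a,Z_b)=w_b\Big(\frac{P_{ab}}D-2\rho_a\rho_b+\rho_a\Big),\qquad
v_a=\frac{\rho_a}D-\sum_bw_b\Big(\frac{P_{ab}}D\Big)^2 .
\end{equation}
They have two consequences for a numbering as in (A1). It satisfies (A2) if and only if $\Cov(g,\bar Z)=\Cov(g',\bar Z')$. And if $\Cov(g,Z)=\Cov(g',Z')$, then $P/D=P'/D'$, so $D=D'$ and $P=P'$.

\subsection{Proof of Theorem~\ref{thm:product}}

\begin{lemma}[Information in a noisy value]\label{lem:window}
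Let $X,\tilde X$ be i.i.d.\ bounded random variables and let $s>0$. Then
$\Var\E[X\mid X+s\xi]\le\E|X-\tilde X|^3/(2s)$.
\end{lemma}
\begin{proof}
Put $I_y=[y-s,y+s]$ and $q(y)=\Pr(X\in I_y)$. The left side equals $\frac1{2s}\int_{q>0}\Cov(X,1_{X\in I_y})^2/q(y)\,dy$. The covariance equals $\E[(X-\tilde X)1_{X\in I_y,\tilde X\notin I_y}]$. By Cauchy--Schwarz, its square is at most $q(y)\,\E[(X-\tilde X)^21_{X\in I_y,\tilde X\notin I_y}]$. The indicator has integral at most $|X-\tilde X|$ in $y$.
\end{proof}

All probabilities in this subsection are conditional on the blocks. Put $\lambda=\eps n^{3/2}\to\infty$ and $s=\eps\bar S=\Theta(\lambda\sqrt n)$, and define
\[
Y_i=X_i+s\xi_i,\qquad B_i=\sum_{j<i}A_{ij},\qquad O_i=(Y_i,B_i).
\]
We keep track of the $B_i$ because the normalization $S=2\sum_iB_i$ is a function of them.

\emph{Step 1: the $O_i$ are asymptotically independent.}
The relative entropy of their joint law with respect to the product of their marginals is the sum of mutual informations $\sum_iI(O_i;O_1,\dots,O_{i-1})$. Fix $i$, and for $j<i$ put $V_j=\sum_{l\ge i}A_{jl}+s\xi_j$. The variables $O_1,\dots,O_{i-1}$ are functions of $V=(V_j)_{j<i}$ and of the edges within $\{1,\dots,i-1\}$. Those edges are independent of $(O_i,V)$. So the $i$th term is at most $I(O_i;V)$.

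Let $\chi_j$ be $A_{ij}$ standardized to mean $0$ and variance $1$. Put $m_j=\E[\chi_j\mid V_j]$ and $\eta_i=\max_{j<i}\E m_j^2$. The pairs $(A_{ij},V_j)$ are independent, so the law of $(A_{ij})_{j<i}$ given $V$ has density $\prod_j(1+m_j\chi_j)$ with respect to its unconditional law. Also, $O_i$ and $V$ are independent given $(A_{ij})_{j<i}$. Hence the density of $O_i$ given $V$, relative to its marginal law, is
\[
\sum_{T\subseteq\{1,\dots,i-1\}}\Big(\prod_{j\in T}m_j\Big)\E[\chi_T\mid O_i],\qquad\chi_T=\prod_{j\in T}\chi_j .
\]
The $m_j$ are independent and centered. Bounding relative entropy by the $\chi^2$ divergence gives
\[
I(O_i;V)\le\sum_{T\ne\emptyset}\eta_i^{|T|}\,\big\|\E[\chi_T\mid O_i]\big\|_2^2 .
\]
Group the sets $T$ by their numbers of vertices in each block. By symmetry, $\E[\chi_T\mid O_i]$ is the same throughout a group. If the group has $M$ members, this function is thus the conditional expectation of an average of $M$ orthonormal functions, and its squared norm is at most $1/M$. There are at most $k^t$ groups with $|T|=t$. Therefore $I(O_i;V)\le\sum_{t\ge1}(k\eta_i)^t$.

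To bound $\eta_i$, let $n_i$ be the number of vertices $l\ge i$ in the block of $i$. Let $X$ count the edges from $j$ to these vertices, so that $X$ is binomial with parameters $n_i$ and $p=P_{a(i)a(j)}$. Then $V_j$ is $X+s\xi_j$ plus an independent term, and $\E[\chi_j\mid X]=(X-n_ip)/(n_i\sqrt{p(1-p)})$. Lemma~\ref{lem:window} gives $\eta_i\le C/(s\sqrt{n_i})$.

Since $\sum_in_i^{-1/2}\le2\sqrt{kn}$, the total relative entropy is $O(\sqrt n/s)=O(1/\lambda)$. By Pinsker's inequality, we may treat the $O_i$ as independent at a cost of $o(1)$.

\emph{Step 2: $S$ is asymptotically independent of $Y$.}
Realize the product law by taking the triples $(X_i,B_i,\xi_i)$ independent, and put $S=2\sum_iB_i$. Call $i$ \emph{good} if
\[
|X_i-\mu_i|\le\sqrt{\lambda n}\quad\text{and}\quad|Y_i-\mu_i|\le s-\sqrt{\lambda n}.
\]
An index is bad with probability $O(\lambda^{-1/2})$. Let $\nu_i$ be the law of $B_i$ given the first inequality. Given that $i$ is good, $Y_i$ is uniform on its interval and independent of $B_i$, which has law $\nu_i$.

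Let $\tilde B_i=B_i$ for good $i$, and let $\tilde B_i$ be a fresh sample from $\nu_i$ for bad $i$. Then $(\tilde B_i)_i$ is independent of $Y$. The differences $B_i-\tilde B_i$ are independent, vanish for good $i$, and have fourth moments $O(n^2)$. By Cauchy--Schwarz, their sum has variance $O(n^2\lambda^{-1/4})$. So for some deterministic integer $b_n$,
\begin{equation}\label{eq:diff}
\sum_i(B_i-\tilde B_i)=b_n+o_P(n).
\end{equation}

Condition on $Y$, on the set of bad indices, and on $B_i,\tilde B_i$ for bad $i$. This fixes the left side of (\ref{eq:diff}), while the good $B_i$ remain independent with laws $\nu_i$. We show that their sum $\Sigma$ is insensitive to integer shifts of size $o(n)$, using Mineka's decomposition (see~\cite{lindvall}).

For $i>n/2$, the law of $B_i$ is unimodal with atoms of size $O(n^{-1/2})$. So for any integer $|t|\le c\sqrt n$, the law $\nu_i$ and its translate by $t$ are within $1/2$ in total variation. It follows that $\nu_i$ has a mixture component of weight $1/2$ in which $t$ times an independent fair bit is added to some variable. With probability $1-o(1)$, at least $n/4$ indices $i>n/2$ are good. Then, except with exponentially small probability, $\Sigma$ contains $t$ times a sum of at least $n/10$ fair bits. Hence $\TV(\Sigma,\Sigma+t)=O(n^{-1/2})$.

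A shift of size $o(n)$ is a sum of $o(\sqrt n)$ such shifts. Thus $(Y,S)$ is within $o(1)$ of $(Y,2\sum_i\tilde B_i+2b_n)$, whose two components are independent. With Step 1, the true law of $(Y_1,\dots,Y_n,S)$ is within $o(1)$ of the product of its marginals.

\emph{Step 3: Gaussian approximation.}
In the true model, put $\tau=\bar S/S-1=O_P(1/n)$. By (\ref{eq:mix}), with probability $1-o(1)$,
\[
\sum_i|\bar S\hat H_i-X_i-\tau\mu_i|\le1+|\tau|\sum_i|X_i-\mu_i|=O_P(\sqrt n)=o_P(s).
\]
By (\ref{eq:shift}), applied given the graph, we may replace $\bar SH$ by $(Y_i+\tau\mu_i)_i$. By Step 2, we may then take $Y_1,\dots,Y_n,\tau$ independent. Since $n\tau$ is tight, it suffices to treat a deterministic $\tau=O(1/n)$.

Let $a=a(i)$. We compare $X_i+\tau\mu_i$ with the Gaussian $\bar S(\rho_a/n+n^{-3/2}(\gamma_a+\sqrt{v_a}\zeta))$. By (\ref{eq:gn}), their means differ by $O(1)$, and the ratio of their variances is $1+O(n^{-1/2})$. Apply the affine map that makes the Gaussian standard, with distribution function $\Phi=1-\bar\Phi$. Let $F$ be the resulting distribution function of $X_i+\tau\mu_i$. The noise now has half-width $\omega=\Theta(\lambda)$.

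We use Cram\'er's theorem in the following form~\cite{chen}. For a standardized sum of $n$ independent Bernoulli variables with parameters in $[\ell,1-\ell]$, each tail probability at $x\in[0,n^{1/6}]$ is $\bar\Phi(x)(1+O((1+x^3)/\sqrt n))$. Our mismatch of means and variances changes Gaussian tails by a factor $1+O((1+x^2)/\sqrt n)$. Using Hoeffding's inequality for $|x|>n^{1/7}$, we get
\[
|F(x)-\Phi(x)|\le Cn^{-1/2}(1+|x|^3)\bar\Phi(|x|)+e(x),\qquad e\ge0,\quad\int e\le n^{-2}.
\]
After the noise is added, the densities are $f(y)=(F(y+\omega)-F(y-\omega))/(2\omega)$ and its analogue $f_0$ for $\Phi$. For $y\ge0$, put $x=y-\omega$. Since $\omega\ge1$ and $y+\omega\ge|x|$,
\[
\omega f_0(y)\ge c\,\bar\Phi(|x|),\qquad
\omega|f(y)-f_0(y)|\le Cn^{-1/2}(1+|x|^3)\bar\Phi(|x|)+e(y-\omega)+e(y+\omega).
\]
The case $y<0$ is symmetric. If $|f-f_0|\le p+q$ with $p,q\ge0$, then $(\sqrt f-\sqrt{f_0})^2\le4p^2/f_0+2q$. Hence
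\[
\int(\sqrt f-\sqrt{f_0})^2\le\frac C{\omega n}\int(1+|x|^3)^2\bar\Phi(|x|)\,dx+\frac C{\omega n^2}=O\Big(\frac1{\lambda n}\Big).
\]
Squared Hellinger distance is subadditive over products, so the $n$ coordinates together contribute $O(1/\lambda)=o(1)$. \qed

\subsection{Proof of Theorem~\ref{thm:error}}

\begin{lemma}[Noise hides the block sizes]\label{lem:urn}
Let $Q_1,\dots,Q_k$ be laws at pairwise total variation distance $o(1)$. Let $N,N'$ be count vectors with the same total $m$, with entries at least $cm$, and with $|N-N'|=O(\sqrt m)$. Arrange labels with counts $N$ in uniformly random order, and draw each coordinate independently from the law given by its label. The resulting law is within $o(1)$ of the one obtained from $N'$.
\end{lemma}
\begin{proof}
The minimum of the $Q_a$ has mass $1-o(1)$, so $Q_a=(1-\eta)Q+\eta Q_a^*$ with $\eta=o(1)$. The set $T$ of coordinates that use the second component is independent of the labels, and $\E|T|=\eta m$. Given $T$, it suffices to compare the labels on $T$. Drawing $|T|$ balls from an urn of $m$ balls of $k$ colors, with or without replacement, gives laws within $2k|T|/m$ of each other~\cite{diaconis}. With replacement, the relative entropy between the two urns is $O(|T|/m)$. By Pinsker's and Jensen's inequalities, the total distance is $O(\sqrt\eta)$.
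\end{proof}

\emph{The case $j=1$.}
If (A0) holds, couple the latent positions so that $\rho(x_i)=\rho'(x_i')$. Lemma~\ref{lem:clt} gives $\E\|\hat H-\hat H'\|_1=O(n^{-1/2})$. By (\ref{eq:shift}), $\Delta_n\to0$ when $\eps\gg n^{-1/2}$.

If (A0) fails, choose $\phi\in C_c^\infty$ with $\int\phi(\rho)\ne\int\phi(\rho')$, and let $f(t)=\phi(nt)$. By Lemmas~\ref{lem:clt} and~\ref{lem:deconv}, $\frac1n\sum_if^\sharp(H_i)$ estimates this integral consistently when $\eps\ll1$. Then $\Delta_n\to1$. This also settles $j=2,3$ when (A0) fails, so we now assume (A0).

\emph{Lower bounds on $\Delta_n$ for $j=2,3$.}
If $\eps\ll n^{-1/2}$, then Lemma~\ref{lem:est} and (\ref{eq:gn}) show that $(\hat\Lambda(\phi^l))_l$ converges in law to $(\Lambda(\phi^l))_l$. If $\eps\ll n^{-1}$, then also $\max_i|nH_i-\rho(x_i)|\to0$ in probability. So $H$ reveals the degree class of every vertex, and hence $\bar Z_n$, with probability $1-o(1)$. The vector $\bar Z_n$ converges to $\bar Z$ jointly with the estimates. The same holds under $W'$. The bounds follow because total variation is lower semicontinuous under weak convergence.

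\emph{Upper bounds on $\Delta_n$ for $j=2,3$.}
We may assume that $\Delta^{(j)}<1$. By Lemma~\ref{lem:ident}(i), the blocks can then be numbered so that $(w,\rho,v)$ agree. Couple $Z$ and $Z'$ so that, with probability $1-\Delta^{(j)}$, we have $\Lambda=\Lambda'$ and, if $j=3$, also $\bar Z=\bar Z'$.

Obtain block sizes $N$ from $nw+\sqrt nZ$ as follows. Round the totals of all degree classes but one, and within each class round the sizes of all blocks but one. These integers, together with $\sum_aN_a=n$, determine $N$. By the multinomial local limit theorem, $N$ is within $o(1)$ of its true law in total variation. Obtain $N'$ from $Z'$ by the same rule. If $\bar Z=\bar Z'$, then $N$ and $N'$ have equal class totals.

Condition on $(Z,Z')$ for which the coupling succeeds and $|Z|,|Z'|\le C_2$. Renumber the blocks of $W'$ by an element of $\Sym$ so that $g'=g$. Since $Z_n=Z+O(n^{-1/2})$, and likewise for $Z'$, Theorem~\ref{thm:product} applies to both models with $\gamma=g$. It gives the same laws $Q_a$ for both. Moreover $|N-N'|=O(\sqrt n)$, and given the sizes, the labels are in uniformly random order.

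By (\ref{eq:shift}), $\TV(Q_a,Q_b)=O(1/(n\eps))$ for all $a,b$, and $\TV(Q_a,Q_b)=O(1/(n^{3/2}\eps))$ within a degree class. For $j=2$, apply Lemma~\ref{lem:urn} to all the vertices. For $j=3$, use the same partition of the vertices into degree classes in both models, and apply the lemma within each class. In both cases, the conditional laws of $H$ are within $o(1)$. Averaging over $(Z,Z')$ and letting $C_2\to\infty$ gives $\limsup\Delta_n\le\Delta^{(j)}$. \qed

\subsection{Proof of Theorem~\ref{thm:main}}
Suppose that $\eps\gg n^{-\alpha}$. If $\alpha=0$, then (\ref{eq:shift}) gives $\Delta_n\le1/\eps\to0$. Otherwise, apply Theorem~\ref{thm:error} with $j=2\alpha$. Here $\Delta^{(j)}=0$, by (A0), Lemma~\ref{lem:ident}(ii), or (\ref{eq:cross}), respectively. From now on, $\eps=O(n^{-\alpha})$.

\subsubsection{The cases $\alpha=0$ and $\alpha=1/2$}
Suppose that $\Delta_n\to0$ along a subsequence. If a statistic has bounded second moments under both hypotheses, then its two means differ by $O(\sqrt{\Delta_n})$, by Cauchy--Schwarz.

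For $\alpha=0$, use $\frac1n\sum_if^\sharp(H_i)$ with $f(t)=\phi(nt)$. Its second moment is bounded because $\eps=O(1)$, and its mean tends to $\int\phi(\rho)$. Since $\phi\in C_c^\infty$ is arbitrary, (A0) holds. This is a contradiction.

For $\alpha=1/2$, the functions $\rho$ and $\rho'$ take the same finitely many values. Given test functions $\phi_1,\dots,\phi_m$, use
\[
n^{-m}\sum_{i_1,\dots,i_m\text{ distinct}}\ \prod_{l=1}^m(\phi_l^{[n]})^\sharp(H_{i_l}).
\]
Given $G$, factors with different indices are independent. Each has bounded mean and second moment $O(n)$, by Lemma~\ref{lem:deconv}. There are $O(n^{2m-q})$ pairs of tuples that share $q$ indices, and each contributes $O(n^q)$. So the statistic has bounded second moment. By exchangeability and Lemma~\ref{lem:clt}, its mean tends to $\E\prod_l\Lambda(\phi_l)$.

The bounded variables $\Lambda(\phi)$ therefore have the same joint moments as the $\Lambda'(\phi)$, so $\Lambda$ and $\Lambda'$ have the same law. Lemma~\ref{lem:ident}(ii) gives (A1), again a contradiction.

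\subsubsection{The cases $\alpha=1$ and $\alpha=3/2$}
Now (A1) holds, and the models differ in the regression of the block sizes on $g$. The difficulty is that we see $g$ only up to $\Sym$. We handle this with a rare event, of fixed positive probability, on which the regressions for the competing numberings are far apart.

Number the blocks as in (A1). Let $\Pi Z=\bar Z$ if $\alpha=1$, and $\Pi Z=Z$ if $\alpha=3/2$. For $\sigma\in\Sym$, let $\Gamma_\sigma$ be the covariance of $\sigma g$. Define the linear map $M_\sigma$ on the range of $\Gamma_\sigma$ by
\[
\E[\Pi\sigma Z\mid g]=M_\sigma\,\sigma g .
\]
Define $\Gamma'_\sigma$ and $M'_\sigma$ likewise. By (A1), the families $\{\Gamma_\sigma\}$ and $\{\Gamma'_\sigma\}$ coincide. Moreover,
\begin{equation}\label{eq:M}
\Gamma_\sigma=\Gamma'_{\sigma'}\quad\Longrightarrow\quad M_\sigma\ne M'_{\sigma'} .
\end{equation}
Indeed, equality would make the cross-covariances agree. By (\ref{eq:cross}), this gives (A2) when $\alpha=1$, and $d_{cut}(W,W')=0$ when $\alpha=3/2$.

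\emph{Step 1: choosing a direction.}
All the $\Gamma_\sigma$ have the same rank. By Lemma~\ref{lem:ident}(i) and (\ref{eq:M}), a generic $z$ in the range of $\Gamma$ has the following properties.
\begin{itemize}
\item[(a)] Its entries are distinct within each degree class.
\item[(b)] It lies in the range of $\Gamma_\sigma$ only if that range equals the range of $\Gamma$. Distinct matrices with this range give distinct values of $z^T\Gamma_\sigma^+z$, where $+$ denotes the pseudoinverse.
\item[(c)] $M_\sigma z\ne M'_{\sigma'}z$ whenever $\Gamma_\sigma=\Gamma'_{\sigma'}$ has this range.
\end{itemize}
Renumber the blocks of $W$ so that $\Gamma$ itself minimizes the value in (b), and write $M$ for its regression map. Choose $c_0>0$ with $|Mz-M'_\sigma z|\ge2c_0$ whenever $\Gamma'_\sigma=\Gamma$.

Let $\Bx=Rz+[-\kappa,\kappa]^k$. The radius $\kappa>0$ is fixed in Step 2, and $R$ is a large constant. Put $p_R=\Pr(g\in\Bx)>0$. A centered Gaussian with covariance $\Sigma$ gives $\Bx$ probability $\exp(-R^2z^T\Sigma^+z/2+O(R))$ if $z$ is in the range of $\Sigma$. Otherwise this probability is zero for large $R$. By (b),
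\begin{equation}\label{eq:rare}
\Pr(\sigma g'\in\Bx)/p_R\to0\quad\text{as }R\to\infty,\qquad\text{unless }\Gamma'_\sigma=\Gamma .
\end{equation}
For large $R$, the faces of $\Bx$ lie in hyperplanes that miss the origin. They are therefore null for every centered Gaussian.

\emph{Step 2: estimating the block sizes.}
We construct a statistic $\hat Z$ with the following property under either hypothesis. For every large $R$, all large $n$, and all $\sigma\in\Sym$,
\begin{equation}\label{eq:Zhat}
\E\big[|\hat Z-\Pi\sigma Z_n|^2\mid\text{blocks}\big]\le C_0\qquad\text{if }\sigma g_n\in\Bx\text{ and }|Z_n|\le\log n,
\end{equation}
where $C_0$ does not depend on $R$.

If $\alpha=1$, take $\kappa=1$. For each value $r$ of $\rho$, choose $\phi_r\in C_c^\infty$ equal to $1$ near $r$ and to $0$ near the other values. Put $f_r(t)=\phi_r(nt)$. Except with exponentially small probability, $\sum_if_r(\hat H_i)$ is the size of the class $r$. Since $\eps=O(1/n)$, Lemma~\ref{lem:deconv} gives (\ref{eq:Zhat}) for
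\[
\hat Z_r=n^{-1/2}\Big(\sum_if_r^\sharp(H_i)-n\sum_{a:\rho_a=r}w_a\Big).
\]

If $\alpha=3/2$, we fit a Gaussian mixture. The partial derivatives of the density of $u\,\Nor(\gamma,t)$ in $u$, $\gamma$ and $t$ are linearly independent. So for each block $a$ there are $\phi_{a1},\phi_{a2},\phi_{a3}\in C_c^\infty$ such that $(u,\gamma,t)\mapsto(u\int\phi_{al}\,d\Nor(\gamma,t))_l$ has an invertible Jacobian at $(w_a,0,v_a)$.

Consider the $3k$ test functions that equal $\phi_{al}(\cdot-Rz_a)$ on the class $\rho_a$ and vanish on the other classes. For $\theta=(u,\gamma,t)\in\R^{3k}$, let $\Psi_R(\theta)$ be the vector of their integrals against
\[
\sum_au_a\,\delta_{\rho_a}\otimes\Nor(Rz_a+\gamma_a,t_a).
\]
By (a), the cross terms between different blocks vanish as $R\to\infty$, together with their derivatives. So near $\theta_0=(w,0,v)$, the map $\Psi_R$ converges in $C^1$ to a map whose Jacobian at $\theta_0$ is invertible. There are thus constants $\kappa,C$ such that, for all large $R$,
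\[
|\theta-\tilde\theta|\le C|\Psi_R(\theta)-\Psi_R(\tilde\theta)|\qquad\text{for }\theta,\tilde\theta\in\Theta_0=\theta_0+[-\kappa,\kappa]^{3k}.
\]
Let $\hat\Psi$ be the vector of values of $\hat\Lambda$ on these test functions. Let $\hat\theta=(\hat u,\hat\gamma,\hat t)$ minimize $|\hat\Psi-\Psi_R(\theta)|$ over $\Theta_0$, and put $\hat Z=\sqrt n(\hat u-w)$.

Under the conditions of (\ref{eq:Zhat}), the point $\theta_n=(\sigma N/n,\ \sigma g_n-Rz,\ \sigma v_n)$ lies in $\Theta_0$. Hence $|\hat\theta-\theta_n|\le2C|\hat\Psi-\Psi_R(\theta_n)|$. Since $\eps=O(n^{-3/2})$, Lemma~\ref{lem:est} gives (\ref{eq:Zhat}). The constant does not depend on $R$, because $R$ only translates the test functions.

\emph{Step 3: detecting the rare event.}
Put $d(\Lambda,\tilde\Lambda)=\sum_l2^{-l}\min\{1,|\Lambda(\phi^l)-\tilde\Lambda(\phi^l)|\}$. By Lemma~\ref{lem:est}, there are $\delta_n\to0$ such that $d(\hat\Lambda,\Lambda_{g_n})\le\delta_n$ with probability $1-o(1)$ under both hypotheses. Define
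\[
\mathcal E_n=\Big\{\min_{\gamma\in\Bx}d(\hat\Lambda,\Lambda_\gamma)\le\delta_n\Big\}.
\]
Up to an event of probability $o(1)$, the condition $g_n\in\Bx$ implies $\mathcal E_n$.

Conversely, up to such an event, $\mathcal E_n$ implies that $\sigma g_n\in\Bx$ for some $\sigma$. To see this, let $F_\delta$ be the set of $\tilde\gamma$ such that $\min_{\gamma\in\Bx}d(\Lambda_{\tilde\gamma},\Lambda_\gamma)\le\delta$ and no $\sigma\tilde\gamma$ is interior to $\Bx$. This set is closed, so $\limsup\Pr(g_n\in F_\delta)\le\Pr(g\in F_\delta)$. As $\delta\downarrow0$, the right side tends to $\Pr(g\in F_0)$. That probability is zero, by Lemma~\ref{lem:ident}(i) and because the faces of $\Bx$ are null. The same argument applies under $W'$.

\emph{Step 4: the test.}
Declare $W$ on the event $\mathcal F_n=\mathcal E_n\cap\{|\hat Z-RMz|\le c_0R\}$.

Under $W$, the Gaussian residual $\Pi Z-Mg$ is independent of $g$. So $\E[|\Pi Z-RMz|^2\mid g\in\Bx]\le C$, uniformly in $R$. Combine Chebyshev's inequality with (\ref{eq:Zhat}), Step 3, and the convergence of $(g_n,Z_n)$. This gives
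\[
\liminf_n\Pr_W(\mathcal F_n)\ge(1-C/R^2)\,p_R .
\]
Under $W'$, split $\mathcal E_n$ according to the $\sigma$ for which $\sigma g'_n\in\Bx$. If $\Gamma'_\sigma=\Gamma$, this event has limiting probability $p_R$. On it, the same argument centers $\hat Z$ at $RM'_\sigma z$, which is at least $2c_0R$ away from $RMz$. Therefore
\[
\limsup_n\Pr_{W'}(\mathcal F_n)\le\frac C{R^2}\,p_R+\sum_{\sigma:\Gamma'_\sigma\ne\Gamma}\Pr(\sigma g'\in\Bx).
\]
By (\ref{eq:rare}), a sufficiently large fixed $R$ gives $\liminf\Delta_n\ge p_R/2>0$. \qed

\subsection{Proof of Theorem~\ref{thm:family}}
Condition (A0) holds and $D=D'$. Write $q=P_{12}$, $y_a=P_{aa}-q$, and $d_a=(Pw)_a=q+w_ay_a$. Then
\[
D^2v_a=d_a(1-d_a)-w_1w_2y_a^2 .
\]
The profile $\Lambda$ determines the law of $(\rho(x),v(x))$, which is not random. If this law differs between the two models, then (A1) fails and $\Delta^{(2)}=1$. Thus $\alpha=1/2$, and Theorem~\ref{thm:error} gives $\Delta_n\to1$ for $\eps\ll n^{-1/2}$.

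Suppose that the two laws agree. If $d_1\ne d_2$, then $|y_a'|=|y_a|$ for both $a$. If $d_1=d_2$, then $w_1y_1=w_2y_2$ in each model, and comparing the means of $v$ gives the same conclusion. Since $w_a(y'_a-y_a)=q-q'\ne0$, we get $y'=-y$. So $W+W'$ is the constant $q+q'$.

Conversely, let $W+W'$ be constant. Since the degree functions agree, both equal $D$. Hence $W=D+E$ and $W'=D-E$, where the rows of $E$ have mean zero. Then $L=E/D-1$ and $L'=-E/D-1$, so $\Gamma=\Gamma'$. The formula above gives $v=v'$. There is only one degree class, so (A2) holds. \qed

\section{Conclusions and future work}
An untrained GCN of any depth beyond $O(\log n)$ retains enough information to distinguish a block model from every other graphon bounded away from $0$ and $1$. The information appears at resolution $1$, $n^{-1/2}$, $n^{-1}$ or $n^{-3/2}$, and the parameters of the two models determine which.

Several questions are not settled here. We have not computed the limiting error at the thresholds themselves, or below $n^{-3/2}$. Our upper bounds on $\Delta_n$ concern the untrained network, and other weights may tolerate more noise. The exponents also rely on the sharp edges of the uniform distribution, so smooth noise should give different ones. Finally, the classification uses the atoms of the degree distribution, and it does not cover pairs in which neither graphon is a block model.

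\end{document}
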